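# The Exact Revenue Cost of Inference under Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who does not know demand pays both for the data that revenue comparisons require and for finding the best assortment. Zuo and Qin (2025) derived the exact small-budget coefficient of a variance benchmark at a known demand parameter. We determine the frontier under unknown demand, over all adaptive policies and all estimators, when all revenue lost in $T$ rounds is charged to one diverging budget. The local minimax risk is that of a Gaussian error whose variance is the value of a convex design program. One algorithm attains it for squared error, absolute error, and other monotone losses. At regular instances, the oracle coefficient is exact for every sublinear budget that grows faster than $\log T$. At logarithmic budgets, the program acquires Graves–Lai constraints, which can raise the coefficient and change the optimal spending. For budgets growing faster than $\sqrt T$, the result covers every instance of an identifiable smooth model and gives the exact worst-case constant.

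## 1. Introduction

### 1.1. Overview of the problem

A retailer that tests new displays starts losing revenue before it knows which test to run. In the main Expedia-calibrated comparison of Zuo and Qin (2025), the pilot that estimates demand accounts for more than 93% of the experiment's opportunity cost. The policy serving the other customers incurs further losses while it learns. A seller with one allowance for all of these losses needs to know what precision that allowance can buy.

The main result of Zuo and Qin, their Theorem 2, answers the question for a designer who knows the demand parameter $\theta$. If $F_\theta(\eta)$ is the best first-order variance constant at cost $\eta$ per offer, then $\eta F_\theta(\eta)$ converges to an explicit coefficient $L_\theta$ as $\eta\downarrow0$. The optimal spending shares approach the solutions of a projected design problem. That theorem compares fixed allocations through their information matrices. Its implementation keeps $\eta$ and a reference share fixed, and pays for the pilot and the base policy separately.

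We ask whether a seller can attain $L_\theta$ with all costs included, whether an adaptive policy or a biased estimator can beat it, and what replaces it when learning takes a substantial part of the budget.

### 1.2. Related Literature

Simchi-Levi and Wang (2025) establish the rate tradeoff between regret and estimation error in multi-armed bandits, and Xie et al. (2026) study combinatorial bandits. Ma et al. (2026) characterize the tradeoff between regret and interval length in several Gaussian bandit models, up to constant factors. Their lower bounds, like ours, use perturbations that the optimal actions cannot detect. We obtain the exact constant at each covered instance of a parametric choice model.

Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for sequential experiments, and Li and Zhao (2024) study asymptotically optimal sequential selection of experiments. Metelkina and Pronzato (2017) balance information against regret. These works measure precision at the scale of the full sample, and our linear-budget case is close to them in spirit. Our focus is on sublinear budgets, where almost every customer sees a revenue-maximizing offer and information accumulates at two different rates.

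The cost of verifying an optimal action goes back to Lai and Robbins (1985) and Graves and Lai (1997). We use the change-of-measure argument in the form given by Garivier et al. (2019). Our pilot, test, and commitment stages follow Lattimore and Szepesvári (2017), and the likelihood-ratio test is that of Dong and Ma (2022). Lattimore and Munos (2014) study structures that permit bounded regret. The one-step estimator and the local Bayes argument are classical (van der Vaart 1998).

### 1.3. Contributions

First, we determine *the best precision attainable under one budget for all lost revenue*. Theorem 1 gives the exact local minimax risk and the limiting average allocation of every optimal procedure. It shows that the oracle coefficient is attainable and unimprovable at regular instances when the budget is sublinear and grows faster than $\log T$. It also gives the different frontier that applies at order $\log T$.

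Second, we give *a procedure that attains this frontier without knowing demand*. Theorem 2 charges the pilot, the experiment, and all remaining rounds to the budget.

Third, we derive *pointwise and worst-case consequences*. Under multinomial logit (MNL) demand, no procedure beats the frontier on a set of positive measure. On the two-product benchmark for which Zuo and Qin match exponents, we find the exact constant for budgets strictly between the orders $\sqrt T$ and $T$.

## 2. Assortment Experimentation under One Budget

### 2.1. Choice Model, Revenue, and Targets

In round $t=1,\dots,T$, the seller offers $S_t$ from a finite family $\mathcal S$. Given the past and $S_t$, the choice $Y_t\in S_t\cup\{0\}$ has law $p_\theta(\cdot\mid S_t)$, where $0$ means no purchase. The parameter $\theta\in\Theta\subset\mathbb R^d$ is unknown.

**Assumption 1 (Smooth identifiable model).** The set $\Theta$ is compact and convex with nonempty interior. On a neighborhood of $\Theta$, each $p_\theta(i\mid S)$, $i\in S\cup\{0\}$, is positive and has a Lipschitz gradient. The map $\theta\mapsto(p_\theta(\cdot\mid S))_{S\in\mathcal S}$ is injective on $\Theta$. The Fisher information matrices satisfy $\sum_S\mathcal I_S(\theta)\succ0$ on $\Theta$.

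We impose Assumption 1 throughout. It holds for MNL demand, $p_\theta(i\mid S)=e^{\theta_i}/(1+\sum_{j\in S}e^{\theta_j})$, when $\Theta$ is a box and every product belongs to some offer. Below, "MNL demand" refers to this setting.

Products have known revenues $r_i\in[0,1]$. Write
$$R_\theta(S)=\sum_{i\in S}r_ip_\theta(i\mid S),\qquad d_S(\theta)=\max_{S'}R_\theta(S')-R_\theta(S),\qquad \mathcal O(\theta)=\{S:d_S(\theta)=0\}.$$
The targets are finitely many contrasts $\Delta_k(\theta)=R_\theta(S_{a_k})-R_\theta(S_{b_k})$, with gradients $g_k(\theta)$.

Let $\mathrm{KL}_S(\theta,\lambda)$ be the Kullback–Leibler divergence $\mathrm{KL}(p_\theta(\cdot\mid S),p_\lambda(\cdot\mid S))$. For a nonnegative vector $x$ indexed by some or all offers, put $|x|=\sum_Sx_S$ and
$$C_\theta(x)=\sum_Sx_Sd_S(\theta),\qquad M(x,\theta)=\sum_Sx_S\mathcal I_S(\theta),\qquad K_x(\theta,\lambda)=\sum_Sx_S\mathrm{KL}_S(\theta,\lambda).$$
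Let $V_\theta(x)=\max_kg_k(\theta)^\top M(x,\theta)^\dagger g_k(\theta)$, with value $+\infty$ if some gradient is outside the range of $M(x,\theta)$.

### 2.2. Budget and Risk

The total budget $B=B_T\le T$ tends to infinity, and we assume that the limits
$$\eta=\lim\frac BT\in[0,1],\qquad \gamma=\lim\frac{\log T}{B}\in[0,\infty]$$
exist. At most one of them is positive.

A *procedure* specifies, for each $T$, a nonanticipating policy and estimators $\widehat\Delta_k$. Both may be randomized. If $T_S$ counts all offers of $S$, the expected regret at parameter $\vartheta$ is $\mathrm{Reg}_T(\vartheta)=\sum_Sd_S(\vartheta)\mathbb E_\vartheta T_S$.

Fix a nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$ of at most polynomial growth, with $\ell(0)=\ell(0+)=0$ and $\ell\not\equiv0$. For a standard normal $Z$, define
$$\mathrm{Risk}_T(\vartheta)=\max_k\mathbb E_\vartheta\,\ell\big(\sqrt B\,|\widehat\Delta_k-\Delta_k(\vartheta)|\big),\qquad \rho(v)=\mathbb E\,\ell(\sqrt v\,|Z|).$$
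Squared error gives $\rho(v)=v$, and absolute error gives $\rho(v)=\sqrt{2v/\pi}$. Let $U_{T,c}=\{\vartheta\in\Theta:\|\vartheta-\theta\|\le c/\sqrt B\}$.

**Definition 1 (Within budget).** A procedure is *within budget at $\theta$* if $\limsup_T\sup_{U_{T,c}}\mathrm{Reg}_T/B\le1$ for every $c>0$. When $\gamma>0$, it must also be *consistent*: $\mathrm{Reg}_T(\lambda)=o(T^a)$ for all $\lambda\in\Theta$ and $a>0$.

Consistency is the usual requirement that rules out guessing the best offer. When $\gamma=0$, our lower bound holds without it.

## 3. The Attainable Frontier between Revenue and Precision

### 3.1. Estimation and Verification in One Design

Suppose that $\theta$ has a unique revenue maximizer $S^\star$. Offering $S^\star$ gives no evidence against the alternatives
$$\Lambda_\theta=\{\lambda\in\Theta:\ p_\lambda(\cdot\mid S^\star)=p_\theta(\cdot\mid S^\star),\ d_{S^\star}(\lambda)>0\}.$$
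The Graves–Lai constant is the least cost of collecting one unit of evidence against all of them:
$$\kappa_\theta=\min\{C_\theta(x):x\ge0,\ K_x(\theta,\lambda)\ge1\text{ for all }\lambda\in\Lambda_\theta\}.\tag{1}$$
It is finite by identifiability, since the closure of $\Lambda_\theta$ is compact and excludes $\theta$. It vanishes exactly when $\Lambda_\theta$ is empty. We set $\gamma\kappa_\theta=0$ if $\gamma=0$ or $\Lambda_\theta=\emptyset$.

Let $\mathcal D$ be the set of offers whose counts are limited to order $B$. Thus $\mathcal D=\mathcal S\setminus\mathcal O(\theta)$ if $\eta=0$, and $\mathcal D=\mathcal S$ if $\eta>0$. Put $W=\bigcap_{S\notin\mathcal D}\operatorname{Null}\mathcal I_S(\theta)$, which is $\mathbb R^d$ when $\eta>0$. For $x\in\mathbb R_+^{\mathcal D}$, interpreted as offers per unit of budget, define
$$\Psi(x)=\max_k\sup_{z\in W}\{2g_k(\theta)^\top z-z^\top M(x,\theta)z\}.$$
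This function is convex, lower semicontinuous, nonincreasing, and homogeneous of degree $-1$. Our design program is
$$L_\theta(\eta,\gamma)=\min_{x\in\mathcal X}\Psi(x),\qquad
\mathcal X=\big\{x\in\mathbb R_+^{\mathcal D}:C_\theta(x)\le1,\ \eta|x|\le1,\ K_x(\theta,\lambda)\ge\gamma\ \ \forall\lambda\in\Lambda_\theta\big\}.\tag{2}$$
The last constraints, which we call *verification constraints*, are omitted when $\gamma=0$. Ties are then allowed. The set $\mathcal X$ is compact, and it is nonempty exactly when $\gamma\kappa_\theta\le1$. Let $\mathcal X^\star$ be the set of minimizers.

Program (2) contains the oracle quantities of Zuo and Qin. Their frontier is $F_\theta(\eta)=\min\{V_\theta(q):q\ge0,\ |q|=1,\ C_\theta(q)\le\eta\}$, and
$$L_\theta(\eta,0)=\eta F_\theta(\eta)\quad(\eta>0),\qquad L_\theta(0,0)=L_\theta.$$
For the first identity, put $q=\eta x$ and give unused traffic to a revenue maximizer. For the second, the spending shares $y_S=d_S(\theta)x_S$ turn (2) into their projected problem.

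### 3.2. The Exact Frontier

Let $\mathcal A_S$ be the closure of $\{\lambda\in\Theta:d_S(\lambda)>0\}$.

**Definition 2 (Covered instance).** A parameter $\theta\in\Theta$ is *covered* if at least one of the following holds.

- **(L)** The budget is large: $B/\sqrt T\to\infty$.
- **(R)** The instance is regular: $\theta$ is interior, it has a unique revenue maximizer $S^\star$, and $\mathcal I_{S^\star}$ has constant rank near $\theta$. If $\gamma>0$, we also require that every $\lambda\in\mathcal A_{S^\star}$ with $p_\lambda(\cdot\mid S^\star)=p_\theta(\cdot\mid S^\star)$ lie in the closure of $\Lambda_\theta$.

Condition (L) allows ties, changes of rank, and boundary parameters. Under MNL demand with positive revenues, almost every parameter satisfies (R) (Corollary 1).

**Theorem 1 (Exact frontier and optimal allocations under unknown demand).** Let $\theta$ be covered, and write $L=L_\theta(\eta,\gamma)$.

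(a) If $\gamma\kappa_\theta>1$, no procedure is within budget at $\theta$.

(b) If $\gamma\kappa_\theta<1$, then $L<\infty$, and every procedure within budget at $\theta$ satisfies
$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\vartheta\in U_{T,c}}\mathrm{Risk}_T(\vartheta)\ge\rho(L).\tag{3}$$
Algorithm 1, which depends on neither $\theta$ nor $\ell$, is within budget at $\theta$ and satisfies
$$\lim_{c\to\infty}\limsup_{T\to\infty}\sup_{\vartheta\in U_{T,c}}\mathrm{Risk}_T(\vartheta)\le\rho(L).\tag{4}$$

(c) If $\gamma\kappa_\theta<1$, every procedure that is within budget at $\theta$ and satisfies (4) has
$$\lim_{c\to\infty}\limsup_{T\to\infty}\operatorname{dist}(\bar x_{T,c},\mathcal X^\star)=0.$$
Here $\bar x_{T,c}$ is the average of $(\mathbb E_{\vartheta_T(u)}T_S/B)_{S\in\mathcal D}$ over $u$ in the ball of radius $c$ in $W$. The local parameters $\vartheta_T(u)$ are constructed in Lemma EC.1. At an interior MNL instance they are $\theta+u/\sqrt B$.

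*Proof.* See Appendix A for (a), (3), and (c). Theorem 2 gives finiteness and attainment. ∎

For squared error, the least attainable worst-target mean squared error is therefore $(L+o(1))/B$. At a regular instance, the coefficient depends on the budget as follows.

| Budget | Exact coefficient |
|---|---|
| $B\sim\eta T$, $\eta>0$ | $\eta F_\theta(\eta)$ |
| $\log T\ll B\ll T$ | $L_\theta$ |
| $B\sim b\log T$ | $L_\theta(0,1/b)$ if $b>\kappa_\theta$; infeasible if $b<\kappa_\theta$ |
| $1\ll B\ll\log T$ | $L_\theta$ if $\Lambda_\theta=\emptyset$; infeasible otherwise |

### 3.3. When the Oracle Coefficient Fails

**Proposition 1 (Price of verification).** Suppose that $\theta$ has a unique revenue maximizer, $L_\theta>0$, $0<\gamma<\infty$, and $\gamma\kappa_\theta<1$. Then
$$L_\theta\le L_\theta(0,\gamma)\le\frac{L_\theta}{1-\gamma\kappa_\theta}.$$
The first inequality is strict exactly when every oracle-optimal allocation violates a verification constraint. Every minimizer of (2) has $C_\theta(x)=1$.

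*Proof.* The verification constraints shrink the feasible set, and the minimum is attained. This proves the first inequality and its equality case. Let $x^{\rm v}$ solve (1), and let $x^{\rm o}$ be oracle-optimal. Then $\gamma x^{\rm v}+(1-\gamma\kappa_\theta)x^{\rm o}$ is feasible, so monotonicity and homogeneity give the second inequality. A minimizer with cost below one could be scaled up to reduce $\Psi$. ∎

Under MNL demand, consider a product that appears neither in $S^\star$ nor in any oracle-optimal experiment. If changing its attraction alone can make $S^\star$ suboptimal, the first inequality is strict. Section 6 gives an example.

The next result shows that (L) cannot be weakened to $\liminf B/\sqrt T>0$.

**Proposition 2 (Irregular instances at small budgets).**

(a) Suppose that two revenue maximizers at an interior $\theta$ have different revenue gradients. For some $a>0$, no procedure is within budget at $\theta$ when $B\le a\sqrt T$.

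(b) There is a model satisfying Assumption 1 in which an interior $\theta$ has a unique revenue maximizer and $L_\theta=5/54$, while one procedure has zero regret and mean squared error at most $T^{-1/2}$ on all of $\Theta$. This procedure beats the oracle coefficient whenever $\limsup B/\sqrt T<5/54$.

*Proof.* See Appendix C.1. ∎

## 4. Learning and Implementing the Optimal Design

### 4.1. The Procedure

Choose $\epsilon=\epsilon_T\to0$ with $\epsilon\ge1/\log B$. Let it decrease slowly enough that $\log T=o(\epsilon B)$ when $\gamma=0$, and that $\sqrt T=o(\epsilon B)$ under (L).

A base policy, started with an empty history, serves the customers who remain after the experiment. Under (L), it is MOSS with one arm per offer. For rewards in $[0,1]$, the expected regret of MOSS over $n$ rounds is at most a universal constant times $\sqrt{n|\mathcal S|}$ (Audibert and Bubeck 2009). If (L) fails, we use the policy of Appendix B.2.

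**Algorithm 1 (Joint estimation and verification).**

1. Offer every assortment $\lceil B^{3/4}\rceil$ times. Let $\widehat\theta\in\Theta$ minimize the Euclidean distance between model probabilities and observed choice frequencies. Let $\widehat S$ maximize $R_{\widehat\theta}$.

2. Let $\widehat x$ minimize $V_{\widehat\theta}(x)$ subject to
$$x\in[\epsilon,1/\epsilon]^{\mathcal S},\qquad C_{\widehat\theta}(x)\le1-\epsilon,\qquad |x|\le(1-\epsilon)T/B.$$
If $0<\gamma<\infty$, also require $K_x(\widehat\theta,\lambda)\ge(\log T)/B+\epsilon$ for all $\lambda\in\mathcal A_{\widehat S}$. If the program is infeasible, set every $\widehat x_S=\epsilon$.

3. Offer each $S$ exactly $n_S=\lceil B\widehat x_S\rceil$ times, and let $I$ be the set of these rounds. Report
$$\widehat\Delta_k=\Delta_k(\widehat\theta)+g_k(\widehat\theta)^\top M(n,\widehat\theta)^{-1}\sum_{t\in I}\nabla\log p_{\widehat\theta}(Y_t\mid S_t).\tag{5}$$

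4. If $0<\gamma<\infty$ and
$$\prod_{t\in I}\frac{p_{\widehat\theta}(Y_t\mid S_t)}{p_\lambda(Y_t\mid S_t)}\ge T\qquad\text{for all }\lambda\in\mathcal A_{\widehat S},\tag{6}$$
offer $\widehat S$ in all remaining rounds. Otherwise, run the base policy.

The pilot and the rounding use $O(B^{3/4})=o(\epsilon T)$ rounds, so the schedule fits for all large $T$. For the finitely many other horizons, the procedure is arbitrary. The observations in Step 3 serve both the estimator and the test.

### 4.2. Budget and Risk Guarantees

**Theorem 2 (Attainment with all costs included).** Let $\theta$ be covered, with $\gamma\kappa_\theta<1$. For every sequence $\theta_T\to\theta$ in $\Theta$, Algorithm 1 satisfies
$$\mathrm{Reg}_T(\theta_T)\le B\ \text{ for all large }T,\qquad\limsup_T\mathrm{Risk}_T(\theta_T)\le\rho(L_\theta(\eta,\gamma)),$$
and $L_\theta(\eta,\gamma)<\infty$. If $\gamma>0$, its regret is $O(\log T)$ at every fixed $\lambda\in\Theta$.

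*Proof.* See Appendix B. ∎

Since the sequence $\theta_T$ is arbitrary, the two displayed bounds hold uniformly on each $U_{T,c}$.

## 5. Pointwise Optimality and Exact Worst-Case Constants

For MNL demand, the local suprema in Theorem 1 can be removed at almost every instance.

**Corollary 1 (Almost-everywhere optimality).** Under MNL demand with all $r_i>0$, Lebesgue-almost every $\theta$ satisfies (R). Fix any procedure, consistent if $\gamma>0$. For almost every $\theta$ with $\gamma\kappa_\theta<1$,
$$\limsup_T\mathrm{Reg}_T(\theta)/B\le1\quad\Longrightarrow\quad\limsup_T\mathrm{Risk}_T(\theta)\ge\rho(L_\theta(\eta,\gamma)).$$

*Proof.* See Appendix C.2. ∎

**Corollary 2 (Exact worst-case risk).** Under (L), let $L^\star=\sup_{\theta\in\Theta}L_\theta(\eta,0)$. The infimum of $\sup_\Theta\mathrm{Risk}_T$ over policies and estimators with $\sup_\Theta\mathrm{Reg}_T\le B$ converges to $\rho(L^\star)$.

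*Proof.* Every instance is covered, and the uniform allocation shows that $L^\star<\infty$. Inequality (3) gives the lower bound. Every sequence in $\Theta$ has a convergent subsequence, so Theorem 2 gives the budget bound and the upper bound uniformly on $\Theta$. ∎

The two-product benchmark of Zuo and Qin has singleton offers, unit revenues, purchase probabilities $\mu_1,\mu_2\in[1/4,3/4]$, and target $\mu_1-\mu_2$. For $\mu_1\ge\mu_2$, program (2) gives $L_\theta=(\mu_1-\mu_2)\mu_2(1-\mu_2)$. This is largest at $\mu_1=3/4$ and $\mu_2=(7-\sqrt{13})/12$, where it equals $L^\star=(35+13\sqrt{13})/864$. For $\sqrt T\ll B\ll T$, the least worst-case mean absolute error is therefore
$$(1+o(1))\sqrt{\frac{2L^\star}{\pi B}}\approx\frac{0.2456}{\sqrt B}.$$
Their lower bound, which holds at every horizon, has constant $e^{-1/4}/64\approx0.0122$. Their upper bound matches its order up to logarithmic factors.

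## 6. Numerical Illustration

Consider three MNL products with singleton offers, unit revenues, and purchase probabilities $\mu=(0.5,0.3,0.2)$ in the box $[0.1,0.9]^3$. The target is $\mu_1-\mu_3$. The oracle spends everything on product 3, and $L_\theta=0.048$.

The verification constraints are $x_j\,\mathrm{kl}(\mu_j,\mu_1)\ge\gamma$ for $j=2,3$, where $\mathrm{kl}$ is the Bernoulli divergence. Put $\kappa_j=(\mu_1-\mu_j)/\mathrm{kl}(\mu_j,\mu_1)$. Then $\kappa_2\approx2.431$ and $\kappa_\theta=\kappa_2+\kappa_3\approx3.987$. For $\gamma\kappa_\theta<1$, the optimal design spends the share $\gamma\kappa_2$ on product 2, and $L_\theta(0,\gamma)=0.048/(1-\gamma\kappa_2)$.

| $B/\log T$ | Share on product 2 | Oracle $L_\theta$ | Exact $L_\theta(0,\gamma)$ | $L_\theta/(1-\gamma\kappa_\theta)$ |
|---|---|---|---|---|
| 4.5 | 0.540 | 0.048 | 0.104 | 0.421 |
| 6 | 0.405 | 0.048 | 0.081 | 0.143 |
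| 10 | 0.243 | 0.048 | 0.063 | 0.080 |
| 25 | 0.097 | 0.048 | 0.053 | 0.057 |

The last column corresponds to paying for verification separately and leaving its observations out of the estimator. It diverges as $B/\log T$ decreases to $\kappa_\theta$, while the exact coefficient stays bounded in this example.

## 7. Conclusion

At regular instances, the oracle coefficient of Zuo and Qin is the exact statistical limit whenever the budget is sublinear and grows faster than $\log T$. At logarithmic budgets, the seller must design jointly for estimation and for verifying the best offer. Program (2) gives the resulting precision and spending.

The results are asymptotic for a fixed model. We do not settle attainment at the threshold $\gamma\kappa_\theta=1$, or the frontier at irregular instances when (L) fails. Proposition 2 shows that the latter case can behave differently.

---

# Electronic Companion

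Appendix A proves the lower bounds, Appendix B analyzes Algorithm 1, and Appendix C proves the remaining statements. We write $g_k=g_k(\theta)$ and $L=L_\theta(\eta,\gamma)$.

## A. Lower Bounds over All Procedures

### A.1. Local Parameters

We first construct parameters that the offers outside $\mathcal D$ cannot distinguish, even with $T$ observations. Let $W_c=\{u\in W:\|u\|\le c\}$.

**Lemma EC.1.** Let $\theta$ be covered and $c>0$. For large $T$, there are continuous maps $\vartheta_T:W_c\to\Theta$ such that, uniformly in $u,u'\in W_c$:

(i) $\vartheta_T(u)-\theta=O(B^{-1/2})$ and $\sqrt B\{\vartheta_T(u)-\vartheta_T(u')\}=u-u'+o(1)$;

(ii) $p_{\vartheta_T(u)}(\cdot\mid S)-p_{\vartheta_T(u')}(\cdot\mid S)=o(T^{-1/2})$ for $S\notin\mathcal D$;

(iii) if $\gamma>0$, then $p_{\vartheta_T(u)}(\cdot\mid S^\star)=p_\theta(\cdot\mid S^\star)$.

*Proof.* Suppose that (L) holds, so $\gamma=0$. Choose a closed ball in $\Theta$ with center $\theta^\circ$ and radius $\delta>0$, taking $\theta^\circ=\theta$ if $\theta$ is interior. Put
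$$\vartheta_T(u)=\theta+B^{-1/2}\{u+(c/\delta)(\theta^\circ-\theta)\}.$$
For large $T$, this is a convex combination of $\theta$ and $\theta^\circ+\delta u/c$, so it lies in $\Theta$. Property (i) is immediate. For $S\notin\mathcal D$ and $z\in W$,
$$0=z^\top\mathcal I_S(\theta)z=\sum_i\frac{\{z^\top\nabla p_\theta(i\mid S)\}^2}{p_\theta(i\mid S)}.$$
Thus the gradients at $\theta$ are orthogonal to $W$. They are Lipschitz, so the difference in (ii) is $O(1/B)=o(T^{-1/2})$.

If (L) fails, then $\eta=0$ and (R) holds. The Jacobian of $\vartheta\mapsto p_\vartheta(\cdot\mid S^\star)$ has the same null space as $\mathcal I_{S^\star}(\vartheta)$. By the constant rank theorem, the level set through $\theta$ is locally a $C^1$ manifold with tangent space $W$. Parameterize it by $\phi(u)=\theta+u+o(\|u\|)$, $u\in W$, and set $\vartheta_T(u)=\phi(u/\sqrt B)$. Under MNL demand, take $\phi(u)=\theta+u$. ∎

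### A.2. Feasibility and the Error Distribution

Let $H(s)=\mathbb P(Z^2\le s)$. The chi-square density with one degree of freedom is decreasing, so $H$ is concave on $[0,\infty)$.

**Lemma EC.2.** Let $\theta$ be covered and $c>0$. Fix a procedure, consistent if $\gamma>0$. Draw $u$ uniformly from $W_c$ and generate the data at $\vartheta=\vartheta_T(u)$. Suppose that measurable sets $G_T\subseteq W_c$ satisfy
$$\mathbb P(u\in G_T)\to1,\qquad\sup_{u\in G_T}\mathrm{Reg}_T(\vartheta_T(u))\le(1+o(1))B.$$
Then $\bar x_T=(\mathbb E[T_S\mid u\in G_T]/B)_{S\in\mathcal D}$ is bounded. If $\bar x_T\to x$ along a subsequence, then $x\in\mathcal X$. Along that subsequence, for every $k$, every $a>0$, and every unit $z\in W$ with $g_k^\top z>0$,
$$\limsup\mathbb P\big(\sqrt B|\widehat\Delta_k-\Delta_k(\vartheta)|\le a\,g_k^\top z\big)\le H\big(a^2z^\top M(x,\theta)z\big)+\frac a{\sqrt c}+\frac{(a+\sqrt c)\dim W}c.\tag{EC.1}$$

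*Proof.* **Step 1: Feasibility.** The gaps $d_S(\vartheta)$ converge uniformly to $d_S(\theta)$, and $\sum_ST_S=T$. Hence $\mathbb E_\vartheta T_S=O(B)$ for $S\in\mathcal D$, uniformly on $G_T$. Also, $C_\theta(x)\le1$ and $\eta|x|\le1$.

Suppose that $\gamma>0$. Fix $\lambda\in\Lambda_\theta$ and let $E=\{T_{S^\star}\ge T/2\}$. Markov's inequality gives $\mathbb P_\vartheta(E)\ge1-O(B/T)$ uniformly on $G_T$. Consistency gives $\mathbb P_\lambda(E)\le T^{-1+o(1)}$. By the chain rule and data processing,
$$\sum_S\mathbb E_\vartheta[T_S]\,\mathrm{KL}_S(\vartheta,\lambda)\ge\mathbb P_\vartheta(E)\log\frac1{\mathbb P_\lambda(E)}-\log2\ge(1-o(1))\log T.$$
The term for $S^\star$ vanishes by Lemma EC.1(iii). Averaging over $G_T$ and dividing by $B$ gives $K_x(\theta,\lambda)\ge\gamma$. Thus $x\in\mathcal X$.

**Step 2: The likelihood along a chord.** Write $u=w+tz$ with $w\perp z$. Put $I_w=\{s:w+sz\in W_c\}$ and $\vartheta^s=\vartheta_T(w+sz)$. Let $\mathcal H$ be generated by $w$, the history, and the procedure's randomization. Let $T_{S,i}$ count the choices of $i$ from $S$. The policy does not depend on the parameter, so the conditional density of $t$ given $\mathcal H$ is proportional to $\prod_{S,i}p_{\vartheta^s}(i\mid S)^{T_{S,i}}$ on $I_w$.

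Put $D_{S,i}=T_{S,i}-T_Sp_\vartheta(i\mid S)$. Up to a term not depending on $s$, the log density is
$$\sum_{S,i}D_{S,i}\log\frac{p_{\vartheta^s}(i\mid S)}{p_\vartheta(i\mid S)}-\sum_ST_S\,\mathrm{KL}_S(\vartheta,\vartheta^s).\tag{EC.2}$$
Each $D_{S,i}$ is a sum of martingale differences, and $\mathbb E_\vartheta D_{S,i}^2\le\mathbb E_\vartheta T_S$.

For $S\notin\mathcal D$, we have $D_{S,i}=O_p(\sqrt T)$. By Lemma EC.1(ii), the log ratios are $o(T^{-1/2})$ and the divergences are $o(1/T)$. These offers contribute $o_p(1)$ to (EC.2), uniformly in $s$.

For $S\in\mathcal D$, Step 1 and $\mathbb P(u\in G_T)\to1$ give $T_S=O_p(B)$ and $D_{S,i}=O_p(\sqrt B)$. By Lemma EC.1(i), uniformly in $u$ and $s$,
$$\log\frac{p_{\vartheta^s}(i\mid S)}{p_\vartheta(i\mid S)}=\frac{(s-t)z^\top\nabla\log p_\theta(i\mid S)+o(1)}{\sqrt B},\qquad
\mathrm{KL}_S(\vartheta,\vartheta^s)=\frac{(s-t)^2z^\top\mathcal I_S(\theta)z+o(1)}{2B}.$$
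Therefore (EC.2) equals an affine function of $s$, minus $Js^2/2$, plus a remainder bounded in absolute value by some $\delta_T=o_p(1)$. Here
$$J=\frac1B\sum_{S\in\mathcal D}T_S\,z^\top\mathcal I_S(\theta)z.$$

**Step 3: Posterior mass of an interval.** Put $b=\sqrt c$. We may assume that $a<b$, since (EC.1) is otherwise trivial. For every real $m$ and every $J>0$,
$$\frac{\int_{-a}^ae^{ms-Js^2/2}ds}{\int_{-b}^be^{ms-Js^2/2}ds}=\frac{\int_0^a\cosh(ms)e^{-Js^2/2}ds}{\int_0^b\cosh(ms)e^{-Js^2/2}ds}\le\frac{H(a^2J)}{H(b^2J)}\le H(a^2J)+\frac ab.\tag{EC.3}$$
The first inequality holds because $\cosh(ms)$ is nondecreasing for $s\ge0$. The second follows from
$$H(a^2J)\le a\sqrt{2J/\pi},\qquad H(b^2J)\ge b\sqrt{2J/\pi}\,e^{-b^2J/2},\qquad1-H(b^2J)\le e^{-b^2J/2}.$$
The resulting bound extends to $J=0$ by continuity.

Define the $\mathcal H$-measurable variable $\xi=\sqrt B\{\widehat\Delta_k-\Delta_k(\vartheta^0)\}/g_k^\top z$, and the $\mathcal H$-measurable event $A=\{[\xi-b,\xi+b]\subseteq I_w\}$. On $A$, Step 2 and (EC.3), centered at $\xi$, give
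$$\mathbb P(|\xi-t|\le a\mid\mathcal H)\le e^{2\delta_T}\{H(a^2J)+a/b\}.$$
The left side is also at most one, and $\delta_T=o_p(1)$. Hence
$$\mathbb P(|\xi-t|\le a,\ A)\le\mathbb EH(a^2J)+a/b+o(1).$$
If $|\xi-t|\le a$ and $A$ fails, then $\|u\|>c-a-b$. This event has probability at most $(a+b)\dim W/c$.

**Step 4: Averaging.** Jensen's inequality, conditional on $u\in G_T$, gives
$$\mathbb EH(a^2J)\le H\big(a^2z^\top M(\bar x_T,\theta)z\big)+o(1).$$
Finally, Lemma EC.1(i) gives $\sqrt B\{\widehat\Delta_k-\Delta_k(\vartheta)\}=(\xi-t)g_k^\top z+o(1)$ uniformly. Apply the preceding bounds with $a'\in(a,b)$ in place of $a$, and let $a'\downarrow a$. ∎

### A.3. From Error Probabilities to Risk

Set $\rho(\infty)=\sup\ell$, and let $d\ell$ be the Stieltjes measure of $\ell$ on $(0,\infty)$. Then $\rho(v)=\int\{1-H(s^2/v)\}\,d\ell(s)$ for $0<v\le\infty$. Thus $\rho$ is strictly increasing and left-continuous on $[0,\infty]$.

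**Lemma EC.3.** Let $c_j\to\infty$. Suppose that, for each $j$, the hypotheses of Lemma EC.2 hold with $c=c_j$. Suppose also that, along some subsequence of horizons,
$$\bar x_T\to x^j,\qquad\limsup\sup_{u\in G_T}\mathrm{Risk}_T(\vartheta_T(u))\le\beta.$$
Then every accumulation point $x$ of $(x^j)$ belongs to $\mathcal X$ and satisfies $\rho(\Psi(x))\le\beta$.

*Proof.* The set $\mathcal X$ is compact, so $x\in\mathcal X$. Fix $k$ and a unit $z\in W$ with $g_k^\top z>0$, and let $e_T=\sqrt B|\widehat\Delta_k-\Delta_k(\vartheta)|$. Since $\ell(e)\ge\int\mathbf 1\{s<e\}\,d\ell(s)$ and $\mathbb P(u\in G_T)\to1$, Fatou's lemma gives, for each $j$,
$$\beta\ge\int\liminf\mathbb P(e_T>s)\,d\ell(s).$$
Bound the nonnegative integrand by (EC.1) with $a=s/g_k^\top z$. Apply Fatou's lemma again, along the indices for which $x^j\to x$. The last two terms of (EC.1) vanish, leaving
$$\beta\ge\rho\!\left(\frac{(g_k^\top z)^2}{z^\top M(x,\theta)z}\right),$$
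where division by zero gives $\infty$. Optimizing the length of $z$ in the definition of $\Psi$ shows that $\Psi(x)$ is the supremum of these ratios, or zero if there are none. Left-continuity completes the proof. ∎

### A.4. Proof of Theorem 1(a), (3), and (c)

Take a procedure within budget at $\theta$, and let $G_T=W_c$. By Lemma EC.1(i), $\vartheta_T(W_c)\subseteq U_{T,c'}$ for some $c'$ depending on $c$. Lemma EC.2 therefore applies and shows that $\mathcal X$ is nonempty. This proves (a).

Let $\beta$ be the left side of (3). For each $c_j=j$, choose horizons that attain the lower limit of $\sup_{U_{T,c_j'}}\mathrm{Risk}_T$, and pass to a subsequence on which $\bar x_T$ converges. Lemma EC.3 gives $\beta\ge\rho(\Psi(x))\ge\rho(L)$ for some $x\in\mathcal X$.

If (c) fails, there are $c_j\to\infty$ and subsequential limits $x^j$ whose distances from $\mathcal X^\star$ are bounded away from zero. By (4) and Lemma EC.3, an accumulation point $x\in\mathcal X$ has $\rho(\Psi(x))\le\rho(L)$. Strict monotonicity gives $x\in\mathcal X^\star$, a contradiction. ∎

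## B. Analysis of Algorithm 1

### B.1. Strictly Feasible Approximations

**Lemma EC.4.** Let $\theta$ be covered, with $\gamma\kappa_\theta<1$. Then $L<\infty$. For every $\zeta>0$, there is $x\in(0,\infty)^{\mathcal S}$ such that
$$C_\theta(x)<1,\qquad\eta|x|<1,\qquad V_\theta(x)<L+\zeta,$$
and, if $0<\gamma<\infty$, such that $\inf_{\lambda\in\mathcal A_{S^\star}}K_x(\theta,\lambda)>\gamma$.

*Proof.* Let $x^\circ\in\mathbb R^{\mathcal D}$ have all entries equal to a small positive number. If $0<\gamma<\infty$, add $\gamma'$ times a solution of (1), with $\gamma'$ slightly above $\gamma$. If $\gamma=\infty$, then $\Lambda_\theta$ is empty. In each case, $x^\circ$ satisfies the constraints of (2) with a positive margin, uniformly over $\Lambda_\theta$. Assumption 1 makes $M(x^\circ,\theta)$ positive definite on $W$, so $L<\infty$.

Take $x^\star\in\mathcal X^\star$ and put $x'=(1-\alpha)x^\star+\alpha x^\circ$. This vector also has positive entries and a positive margin. For small $\alpha>0$, we have $\Psi(x')\le L/(1-\alpha)<L+\zeta$. If $\eta>0$, take $x=x'$.

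If $\eta=0$, extend $x'$ to $x^\tau$ by giving weight $\tau\ge1$ to each offer in $\mathcal O(\theta)$. The cost is unchanged. Put $M_{\mathcal O}=\sum_{S\in\mathcal O(\theta)}\mathcal I_S(\theta)$ and $z_\tau=M(x^\tau,\theta)^{-1}g_k$. These vectors are bounded, and $\tau z_\tau^\top M_{\mathcal O}z_\tau\le g_k^\top z_\tau$. Their limit points as $\tau\to\infty$ therefore lie in $W$. Since
$$g_k^\top M(x^\tau,\theta)^{-1}g_k\le2g_k^\top z_\tau-z_\tau^\top M(x',\theta)z_\tau,$$
we obtain $\limsup_\tau V_\theta(x^\tau)\le\Psi(x')$.

Finally, suppose that $0<\gamma<\infty$ and that the last claim fails for arbitrarily large $\tau$. By compactness, there are $\lambda_\tau\in\mathcal A_{S^\star}$ with
$$K_{x'}(\theta,\lambda_\tau)+\tau\,\mathrm{KL}_{S^\star}(\theta,\lambda_\tau)\le\gamma.$$
A limit point $\lambda\in\mathcal A_{S^\star}$ has $\mathrm{KL}_{S^\star}(\theta,\lambda)=0$ and $K_{x'}(\theta,\lambda)\le\gamma$. By (R), it lies in the closure of $\Lambda_\theta$. This contradicts the positive margin of $x'$. ∎

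### B.2. The Base Policy When (L) Fails

The policy first offers each assortment once. Afterwards, let $j_S$, $\widehat p_S$, and $\widehat R_S$ be its own count, empirical choice law, and empirical revenue for $S$. Each round follows two rules.

1. If some $\widehat p_S$ has distance greater than $j_S^{-1/4}$ from $\{p_\lambda(\cdot\mid S):\lambda\in\mathcal A_S\}$, offer such an $S$. The distance from an empty set is infinite.
2. Otherwise, form the intervals $\widehat R_S\pm\sqrt{(\log T)/j_S}$. Call $S$ eligible if its upper endpoint is at least every lower endpoint. Offer an eligible assortment with the smallest count.

**Lemma EC.5.** Over at most $T$ rounds, the expected regret of this policy at $\lambda$ is at most
$$O(1)+16\sum_{S:d_S(\lambda)>0}\frac{\log T}{d_S(\lambda)},$$
with $O(1)$ uniform on $\Theta$. Suppose further that $\theta$ has a unique maximizer $S^\star$, and that no $\lambda\in\mathcal A_{S^\star}$ has $p_\lambda(\cdot\mid S^\star)=p_\theta(\cdot\mid S^\star)$. Then the regret is bounded uniformly in $T$ on a neighborhood of $\theta$.

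*Proof.* Draw an independent sequence of responses for each offer in advance. If $S$ is suboptimal at $\lambda$, then $\lambda\in\mathcal A_S$. Rule 1 can select $S$ at count $j$ only if the empirical law of its first $j$ responses has error greater than $j^{-1/4}$. By Hoeffding's inequality, these probabilities have a uniformly bounded sum over $j$.

With probability at least $1-2|\mathcal S|/T$, all intervals at all counts up to $T$ cover their means. The complement contributes $O(1)$ to regret. On the coverage event, an optimal offer $S'$ is always eligible. If Rule 2 selects $S$, then $j_S\le j_{S'}$, and eligibility gives $d_S(\lambda)\le4\sqrt{(\log T)/j_S}$. This proves the first claim.

Under the further hypothesis, the choice law of $S^\star$ at parameters near $\theta$ stays a fixed positive distance from the set in Rule 1. The probability that $S^\star$ fails that rule's condition at count $j$ therefore decays exponentially in $j$. The last count $j_0$ at which it fails has uniformly bounded mean. Rule 2 is used only when $j_{S^\star}\le j_0$. On the coverage event, it thus selects each offer at most $j_0$ times. ∎

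### B.3. Proof of Theorem 2

Write $\vartheta=\theta_T$. Call a probability *negligible* if it is $O(B^{-a})$ for every $a>0$. Recall that $1/\epsilon\le\log B$.

**Pilot.** Let $P(\vartheta)$ be the vector of all choice probabilities. There is a constant $A_0$ with $\|\vartheta'-\vartheta''\|\le A_0\|P(\vartheta')-P(\vartheta'')\|$ on $\Theta$. Otherwise, compactness gives convergent pairs along which $\|P(\vartheta')-P(\vartheta'')\|/\|\vartheta'-\vartheta''\|\to0$. Distinct limits contradict injectivity. Equal limits give a unit null vector of $\sum_S\mathcal I_S$, contradicting Assumption 1.

It follows that $\|\widehat\theta-\vartheta\|$ is at most $2A_0$ times the error of the pilot frequencies. By Hoeffding's inequality, the event
$$\mathcal E=\{\|\widehat\theta-\vartheta\|\le B^{-1/3}\}$$
fails with negligible probability, uniformly in $\vartheta\in\Theta$.

**Design.** On $\mathcal E$, we have $\widehat\theta\to\theta$ uniformly. When $\gamma>0$, we also have $\widehat S=S^\star$ for large $T$. By continuity and compactness of $\mathcal A_{S^\star}$, each vector from Lemma EC.4 is eventually feasible in Step 2. Hence, uniformly on $\mathcal E$, the program is eventually feasible and
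$$V_{\widehat\theta}(\widehat x)\le L+o(1).\tag{EC.4}$$

**Risk.** Condition on the pilot. The responses in Step 3 are then independent. For every pilot outcome, $|n|=O(B/\epsilon)$ and $\|M(n,\widehat\theta)^{-1}\|=O(1/(\epsilon B))$. The Lipschitz gradients give
$$\sum_ip_\vartheta(i\mid S)\nabla\log p_{\widehat\theta}(i\mid S)=\mathcal I_S(\widehat\theta)(\vartheta-\widehat\theta)+O(\|\vartheta-\widehat\theta\|^2),$$
$$\Delta_k(\vartheta)=\Delta_k(\widehat\theta)+g_k(\widehat\theta)^\top(\vartheta-\widehat\theta)+O(\|\vartheta-\widehat\theta\|^2).$$
On $\mathcal E$, the conditional bias of (5) is therefore $O(\epsilon^{-2}B^{-2/3})=o(B^{-1/2})$.

On the same event, $p_\vartheta/p_{\widehat\theta}\to1$ uniformly. The covariance of the score sum is thus at most $(1+o(1))M(n,\widehat\theta)$. Since $n\ge B\widehat x$, inequality (EC.4) bounds the conditional variance of $\sqrt B\widehat\Delta_k$ by $L+o(1)$. Each of its independent centered summands is $O(1/(\epsilon\sqrt B))=o(1)$.

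Consider any sequence of pilot outcomes in $\mathcal E$, and any subsequence on which this variance converges to some $v\le L$. The scaled error converges in law to $\sqrt vZ$. This follows from Lindeberg's theorem if $v>0$ and from Chebyshev's inequality if $v=0$. Bernstein's inequality bounds each of its moments uniformly. The loss has polynomial growth, has countably many discontinuities, and is continuous at zero. The conditional risk therefore converges to $\rho(v)\le\rho(L)$. Thus it is at most $\rho(L)+o(1)$ uniformly on $\mathcal E$.

Outside $\mathcal E$, the scaled error is $O(\sqrt B/\epsilon^2)$ deterministically. Its contribution to the risk is $o(1)$. This proves the risk bound.

**Cost of Steps 1–3.** For large $T$, we have $C_{\widehat\theta}(\widehat x)\le1-\epsilon$, including in the fallback case. On $\mathcal E$, this gives $C_\vartheta(\widehat x)\le1-\epsilon+O(B^{-1/3}/\epsilon)$. The pilot and the rounding cost $O(B^{3/4})$. Outside $\mathcal E$, these steps last $O(B/\epsilon)$ rounds. Their expected regret is therefore at most
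$$(1-\epsilon)B+o(\epsilon B),\tag{EC.5}$$
uniformly over all $\vartheta\in\Theta$.

**Cost of Step 4.** If $\widehat S$ is suboptimal at $\vartheta$, then $\vartheta\in\mathcal A_{\widehat S}$. Given the pilot, the ratio in (6) with $\lambda=\vartheta$ has mean one. A wrong commitment thus has probability at most $1/T$. Its expected cost is at most one, at every parameter.

It remains to show that the base policy costs $o(\epsilon B)$ at $\theta_T$. Under (L), its cost is $O(\sqrt T)=o(\epsilon B)$. Otherwise (R) holds, so the positive gaps are bounded away from zero near $\theta$. There are three cases.

- If $\gamma=0$, Lemma EC.5 gives the cost $O(\log T)=o(\epsilon B)$.
- If $\gamma=\infty$, then $\Lambda_\theta=\emptyset$. By (R), the second part of Lemma EC.5 applies, and the cost is $O(1)$.
- If $0<\gamma<\infty$, the base policy has conditional expected cost $O(\log T)=O(B)$ and runs only when (6) fails. It suffices to show that this failure has negligible probability.

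In the last case, let $n_{S,i}$ be the choice counts in Step 3. The logarithm of the ratio in (6) is
$$K_n(\widehat\theta,\lambda)+\sum_{S,i}\{n_{S,i}-n_Sp_{\widehat\theta}(i\mid S)\}\log\frac{p_{\widehat\theta}(i\mid S)}{p_\lambda(i\mid S)}.$$
On $\mathcal E$, the first term is at least $\log T+\epsilon B$ for every $\lambda\in\mathcal A_{\widehat S}$. By Hoeffding's inequality, all $|n_{S,i}-n_Sp_\vartheta(i\mid S)|$ are at most $B^{2/3}$, except with negligible probability. The log ratios are uniformly bounded. On these two events, the second term is $O(B^{2/3}/\epsilon)=o(\epsilon B)$ uniformly in $\lambda$, so (6) holds.

Adding these costs to (EC.5) gives $\mathrm{Reg}_T(\theta_T)\le B$ for large $T$. Finally, let $\gamma>0$ and fix any $\lambda\in\Theta$. The bound (EC.5), the commitment bound, and Lemma EC.5 give $\mathrm{Reg}_T(\lambda)\le B+1+O(\log T)=O(\log T)$. ∎

## C. Irregular Instances and Pointwise Bounds

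### C.1. Proof of Proposition 2

(a) Choose $S_1,S_2\in\mathcal O(\theta)$ and a unit vector $z$ with $\delta=z^\top\{\nabla R_\theta(S_1)-\nabla R_\theta(S_2)\}>0$. For large $T$, the points $\theta_\pm=\theta\pm z/\sqrt T$ belong to $U_{T,1}$. Every offer $S$ satisfies
$$d_S(\theta_+)+d_S(\theta_-)\ge R_{\theta_+}(S_1)+R_{\theta_-}(S_2)-R_{\theta_+}(S)-R_{\theta_-}(S)\ge\delta/\sqrt T-O(1/T).$$
By the chain rule, the divergence between the two trajectory laws is at most a constant $A_1$ that does not depend on the policy. The Bretagnolle–Huber inequality, $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, then gives
$$\mathrm{Reg}_T(\theta_+)+\mathrm{Reg}_T(\theta_-)\ge\tfrac14\delta e^{-A_1}\sqrt T$$
for large $T$. Any positive $a<\delta e^{-A_1}/8$ proves the claim.

(b) Take two singleton offers with unit revenues, $\Theta=[-1/4,1/4]$, and purchase probabilities
$$\mu_1(\vartheta)=\tfrac34+\vartheta|\vartheta|,\qquad\mu_2(\vartheta)=\tfrac13+\vartheta.$$
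Assumption 1 holds, and offer 1 is uniquely optimal throughout $\Theta$. The target $\mu_1-\mu_2$ is 1-Lipschitz. At $\theta=0$, offer 1 has zero Fisher information, so $L_0=\frac5{12}\cdot\frac29=\frac5{54}$.

Always offer product 1. Project its empirical purchase frequency onto $\mu_1(\Theta)$, and invert $\mu_1$ to obtain $\widetilde\vartheta$. Since $(s-s')^2\le2\big|s|s|-s'|s'|\big|$ for all real $s,s'$,
$$\mathbb E_\vartheta(\widetilde\vartheta-\vartheta)^2\le2\,\mathbb E_\vartheta|\mu_1(\widetilde\vartheta)-\mu_1(\vartheta)|\le T^{-1/2}.$$
The plug-in contrast obeys the same bound. ∎

### C.2. Proof of Corollary 1

**Regularity.** For $i\in S$, the derivative $\partial R_\theta(S)/\partial\theta_i=p_\theta(i\mid S)\{r_i-R_\theta(S)\}$ is positive when all attractions are small. For $i\notin S$, it is zero. Distinct offers therefore have distinct analytic revenue functions on $\mathbb R^d$, and ties form a null set. The matrix $\mathcal I_S$ is positive definite on the coordinates in $S$ and zero elsewhere, so its rank is constant. Also, $p_\lambda(\cdot\mid S^\star)=p_\theta(\cdot\mid S^\star)$ exactly when $\lambda$ and $\theta$ agree on the coordinates in $S^\star$.

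Put $R^\star=R_\theta(S^\star)$. For $S\ne S^\star$, let $\bar R_S$ be the maximum of $R_\lambda(S)$ over these $\lambda\in\Theta$. Revenue is monotone in each attraction separately, so the maximum is attained with the other coordinates at endpoints of the box.

For each of the finitely many choices of $S^\star$, $S$, and endpoints, the equation $R_\lambda(S)=R^\star$ is analytic in $\theta$. It is not an identity. If $S\subset S^\star$, it is a tie equation. Otherwise, as the attractions in $S^\star$ tend to zero, the left side has a positive limit while the right side tends to zero. Hence, for almost every $\theta$, we have $\bar R_S\ne R^\star$ for all $S\ne S^\star$.

Fix such a $\theta$, and let $\lambda\in\mathcal A_{S^\star}$ agree with it on $S^\star$. Some $S\ne S^\star$ has $R_\lambda(S)\ge R^\star$, so $\bar R_S>R^\star$. In attraction coordinates $v_i=e^{\lambda_i}$, the condition $R_\lambda(S)>R^\star$ is the linear inequality $\sum_{i\in S}v_i(r_i-R^\star)>R^\star$. In these coordinates, the segment from $\lambda$ to a point attaining $\bar R_S$ lies in $\Lambda_\theta$, except possibly for $\lambda$ itself. This proves (R) almost everywhere.

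**Risk.** Fix a rational $\beta\ge0$, and consider the measurable set of parameters at which $\limsup\mathrm{Reg}_T/B\le1$ and $\limsup\mathrm{Risk}_T\le\beta$. By Egorov's theorem, it is, up to a null set, a countable union of measurable sets $E$ on which both upper limits hold uniformly.

Under MNL demand, $W$ is one of finitely many coordinate subspaces. By Fubini's theorem and the Lebesgue density theorem, almost every $\theta\in E$ is a density point of $E\cap(\theta+W)$ within $\theta+W$, for each of these subspaces. At such a regular $\theta$, the sets
$$G_T=\{u\in W_c:\theta+u/\sqrt B\in E\}$$
satisfy the hypotheses of Lemma EC.2 for every $c$. Lemma EC.3 gives $\rho(L_\theta(\eta,\gamma))\le\beta$. Discarding the exceptional null sets for the countably many pairs $(\beta,E)$ proves the corollary. ∎
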